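# HALF-LINE TESTS FOR THE SOLVABILITY OF A NONDIFFERENTIABLE PROGRAM AND ITS COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

### Abstract

Existence of solutions is studied for a program whose objective is a differentiable function plus $p$ square roots of positive semidefinite quadratic forms. We assume that some level set lies within a bounded distance of a subspace along which the differentiable term has a constant second derivative and the constraints have a constant first derivative. Without convexity, we show that the infimum is either attained or approached through feasible half-lines on which the objective strictly decreases. This gives necessary and sufficient conditions for an optimal solution and, under pseudoconvexity and a Slater condition, for a stationary point. The theorem of Craven, Mond and Parida is the case of the zero subspace. A finite infimum is approached within $\varepsilon$ at distance $O(\varepsilon^{1-2^p})$, and this exponent is best possible. Related tests are proved for weakly convex and for cubic polynomials over polyhedra.

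### 1. Introduction

Square roots of quadratic forms enter the objective function when a stochastic linear program is replaced by a deterministic one. Optimality conditions for such objectives go back to Sinha [23] and Mond [17]. Here we ask when there is an optimum to which these conditions can be applied. The program is

$$\text{(P):}\quad \text{Minimize } F(x)=f(x)+\sum_{j=1}^p (x^TB_jx)^{1/2}\quad\text{subject to } x\in X=\{x\ge0: g(x)\ge0\}.$$

The functions $f$ and $g=(g_1,\dots,g_m)$ are differentiable on an open set containing $\mathbb R^n_+$, the matrices $B_j$ are symmetric positive semidefinite, and $X\neq\emptyset$. Put $K(x)=\{j:B_jx=0\}$ and

$$q(x)=\nabla f(x)+\sum_{j\notin K(x)}B_jx/(x^TB_jx)^{1/2}.$$

The associated stationary-point problem is

(CP): Find $x\in X$, $u\in\mathbb R^m_+$ and $w_j\in\mathbb R^n$, $j\in K(x)$, such that

$$\chi\equiv q(x)-\sum_iu_i\nabla g_i(x)+\sum_{j\in K(x)}B_jw_j\ge0,\qquad w_j^TB_jw_j\le1,\qquad \chi^Tx=u^Tg(x)=0.\tag{1.1}$$

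Craven, Mond and Parida [6, Theorem 1] proved that both problems are solvable if $F$ is pseudoconvex, $g$ is pseudoconcave and satisfies a Slater condition, and $q(\bar x)>0$ at some feasible $\bar x$. These hypotheses force a level set of $F$ to be bounded.

For unbounded level sets, the model is the theorem of Frank and Wolfe [8] that a quadratic function bounded below on a polyhedron attains its infimum. It has been extended to cubic objectives [1, 10], to convex and quasiconvex polynomials [4, 16], and to quadratic objectives with one convex polynomial constraint [12, 14]. Its conclusion is false for (P), even with affine $f$ and $g$: the function $(x_1^2+x_2^2)^{1/2}-x_1$ decreases to an unattained infimum along the half-line $x_1\ge0$, $x_2=1$.

We show that, under Conditions 2 and 3 below, half-lines of this kind are the only obstruction to attaining a finite infimum (Theorem 1). These conditions involve no convexity. They hold under the hypotheses of [6], and whenever $f$ is quadratic and $g$ is affine. Theorem 2 then characterizes the solvability of (CP) in the pseudoconvex setting of [6]. Corollary 1 weakens $q(\bar x)>0$ to $q(\bar x)\ge0$, under further assumptions which are vacuous when $q(\bar x)>0$. Theorems 3 and 4 treat two classes of polynomials with no hypothesis on level sets.

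### 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $e=(1,\dots,1)^T$, and $c$ for positive constants whose values may change. Let

$$C_j=B_j^{1/2},\qquad N(x)=\sum_j|C_jx|,\qquad v=\inf_XF,\qquad X(\alpha)=\{x\in X:e^Tx\le\alpha\}.$$

Thus $N$ is a seminorm and $F=f+N$. The directional derivative of $F$ is

$$F'(x;z)=q(x)^Tz+\sum_{j\in K(x)}|C_jz|.\tag{2.1}$$

We call $F$ *pseudoconvex on $X$* if $F'(x;y-x)<0$ whenever $x,y\in X$ and $F(y)<F(x)$. In [6] this is required only at the points of certain sets $X_u$. The two requirements agree, because at any remaining point $F'(x;y-x)<0$ for all feasible $y\ne x$.

If $X$ is convex and $F$ is pseudoconvex on $X$, then the sets $\{x\in X:F(x)\le t\}$ are convex. Otherwise, at some point, the sublinear function (2.1) would be negative in two opposite directions.

A half-line $\{x+td:t\ge0\}\subset X$ is *descending* if $F(x+td)$ is strictly decreasing for $t\ge0$. For $d\in\mathbb R^n$ define a subspace and a function by

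$$M_d=\{x:C_jx\in\mathbb R\,C_jd\ \text{ for all } j\notin K(d)\},$$

$$N_d(x)=\sum_{j\notin K(d)}\frac{x^TB_jd}{|C_jd|}+\sum_{j\in K(d)}|C_jx|.$$

The Schwarz inequality and the bound $|a+tb|\le(|a+tb|^2+t^2|b|^2)/(2t|b|)$ give $N_d\le N$ and

$$0\le N(x+td)-tN(d)-N_d(x)\le\sum_{j\notin K(d)}\frac{|C_jx|^2}{2t|C_jd|}\qquad(t>0).\tag{2.2}$$

Hence $\nu(t)=N(x+td)-tN(d)$ is convex and bounded for $t\ge0$, and so is nonincreasing. If $x\notin M_d$, it is strictly convex and therefore strictly decreasing. If $x\in M_d$, it is constant for large $t$.

Three conditions will be used. The first is the constraint qualification of [6].

**CONDITION 1.** *Each $g_i$ is pseudoconcave on $\mathbb R^n_+$, and some $\hat x\in X$ satisfies all the non-affine constraints strictly.*

**CONDITION 2.** *There are a subspace $L$, a symmetric matrix $H$ and a matrix $G$ such that*

$$f(x+d)=f(x)+\nabla f(x)^Td+\tfrac12d^THd,\qquad g(x+d)=g(x)+Gd\tag{2.3}$$

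*whenever $d\in L$, $x\ge0$ and $x+d\ge0$.*

**CONDITION 3.** *For some $\bar x\in X$, the function $\operatorname{dist}(x,L)$ is bounded on $S=\{x\in X:F(x)<F(\bar x)\}$.*

Condition 2 always holds with $L=\{0\}$. Conditions 2 and 3 both hold if $x=(x',x'')$, the block $x'$ is bounded on $S$, and

$$f(x)=f_0(x')+f_1(x')^Tx''+\tfrac12x''^TH_0x'',\qquad g(x)=g_0(x')+G_0x'',$$

with arbitrary differentiable $f_0,f_1,g_0$. Either block may be absent.

Put $s(x,d)=\nabla f(x)^Td+N(d)$. Under Condition 2, let

$$D=\{d\in L:d\ge0,\ Gd\ge0\},\qquad Z=\{d\in D:d^THd=0\}.$$

Then $X+D\subset X$, and for $x\in X$, $d\in D$ and $t\geq0$,

$$F(x+td)=f(x)+t\,s(x,d)+\tfrac12t^2d^THd+\nu(t).\tag{2.4}$$

Thus $F$ tends to $-\infty$ along some descending half-line unless

$$d^THd\ge0\quad(d\in D),\qquad s(x,d)\ge0\quad(x\in X,\ d\in Z).\tag{2.5}$$

For quadratic programs these are the inequalities of Eaves [7].

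Call $(x,d)$ an *escape pair* if

$$x\in X,\qquad d\in Z,\qquad s(x,d)=0,\qquad x\notin M_d.$$

The last requirement says that $B_jx$ and $B_jd$ are linearly independent for some $j$. Let $Y$ be the set of points $x$ which occur in an escape pair. When (2.5) holds, (2.4) shows that the escape pairs give exactly the descending half-lines with directions in $D$.

The following lemma is known [6, 17, 18], and we include a short proof. Here and in Lemma 3 we use the minimax theorem [22, Corollary 37.3.2]: infimum and supremum may be interchanged for a continuous convex-concave function on a product of nonempty closed convex sets, one of which is bounded.

**LEMMA 1.** *Under Condition 1, every optimal solution $x$ of (P) is part of a solution of (CP). The converse holds if $F$ is pseudoconvex on $X$.*

**PROOF.** Let $\Gamma$ be the cone of vectors $z$ with $\nabla g_i(x)^Tz\ge0$ when $g_i(x)=0$, and $z_k\ge0$ when $x_k=0$. Pseudoconcave functions are quasiconcave [15], so $X$ is convex and $X-x\subset\Gamma$.

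For each active non-affine constraint, $\nabla g_i(x)^T(\hat x-x)>0$. Hence $z+\delta(\hat x-x)$ is a feasible direction for all $z\in\Gamma$ and $\delta>0$. If $x$ is optimal, it follows that $F'(x;z)\ge0$ on $\Gamma$. By (2.1) and the minimax theorem, there are vectors $y_j$ with $|y_j|\le1$ such that $q(x)+\sum_{j\in K(x)}C_jy_j$ is nonnegative on $\Gamma$. Farkas' lemma gives (1.1), with $w_j=C_j^+y_j$, where $C_j^+$ is the pseudoinverse.

Conversely, (1.1) and the Schwarz inequality give $F'(x;z)\ge0$ on $\Gamma$. Pseudoconvexity then makes $x$ optimal. ∎

### 3. Main results

We shall reduce (P) to a problem on a translated polyhedral cone on which $f$ is affine. The next lemma supplies the cones. Its first part is standard. The second refines a familiar argument with the zeros of a copositive form; compare [16, Lemma 3].

**LEMMA 2. (a)** *Given $L$ and $G$, with $D$ as above, there is a constant $\kappa$ with the following property. If $x\ge0$ and $Gx\ge b$, then $x\in a+D$ for some $a$ satisfying*

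$$a\ge0,\qquad Ga\ge b,\qquad |a|\le\kappa\,(|b|+\operatorname{dist}(x,L)).$$

**(b)** *Let a quadratic form $Q$ be nonnegative on a polyhedral cone $D$. There are $\gamma>0$ and finitely many polyhedral cones $Z_i\subset D$, on which $Q$ vanishes, such that every $d'\in D$ can be written as*

$$d'=y+d,\qquad y\in D,\qquad d\in\textstyle\bigcup_iZ_i,\qquad \gamma|y|^2\le Q(y)\le Q(d').$$

**PROOF.** (a) Let $\Pi$ be the orthogonal projection onto $L^\perp$. The polyhedron $\{a\ge0:Ga\ge b,\ \Pi a=\Pi x\}$ contains $x$ and contains no line. It is therefore the convex hull of its vertices plus its recession cone $D$. Each vertex solves a nonsingular linear system whose matrix comes from a fixed finite list, and whose right side consists of zeros and components of $b$ and $\Pi x$. This gives the bound.

(b) Since $D$ is a linear image of an orthant, it suffices to treat $D=\mathbb R^l_+$. Write $Q(y)=y^TAy$ with $A$ symmetric. Call $u$ a zero if $u\ge0$, $u\ne0$ and $Q(u)=0$. A zero minimizes $Q$ on $D$, so $Au\ge0$. Choose zeros $u^1,\dots,u^r$, one for each support that occurs.

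Start with $d'$. As long as the support of the current vector contains that of some $u^i$, subtract the largest multiple of $u^i$ which leaves the vector nonnegative. Each step reduces the support. We arrive at

$$d'=y^0+\sum_it_iu^i,\qquad t_i\ge0,$$

where $y^0$ lies in a face of the orthant containing no zero. On these finitely many faces, $Q(y^0)\ge c|y^0|^2$.

Let $\tau$ be the largest of the numbers $\min(t_i,t_k)$ for which $(u^i)^TAu^k>0$, with $\tau=0$ if there is no such pair. Put

$$y=y^0+\sum_i\min(t_i,\tau)u^i,\qquad d=\sum_{t_i>\tau}(t_i-\tau)u^i.$$

The vectors $u^i$ with $t_i>\tau$ are pairwise $A$-orthogonal, so $Q$ vanishes on the cone they generate. Only finitely many such cones occur.

All terms in the expansions of $Q(y)$ and $Q(y+d)$ are nonnegative, because $Au^i\ge0$. Hence $Q(y)\le Q(d')$. Retaining only $Q(y^0)$ and the term of the pair defining $\tau$, we get $Q(y)\ge c(|y^0|^2+\tau^2)\ge\gamma|y|^2$. ∎

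The following lemma permits a passage to the limit. It depends on the strict convexity of the Euclidean ball, and its proof uses a perturbation argument from convex parametric programming (see [3]).

**LEMMA 3.** *Let $Z_0$ be a polyhedral cone, let $z\in\mathbb R^n$, and put*

$$\theta(r)=\inf_{d\in Z_0}\{r^Td+N(z+d)\}.$$

*If $r^k\to r$ and $\theta(r^k)>-\infty$ for all $k$, then $\liminf\theta(r^k)\ge\theta(r)$.*

**PROOF.** Let $d^1,\dots,d^l$ generate $Z_0$. For $w=(w_1,\dots,w_p)$ write $Cw=\sum_jC_jw_j$. The minimax theorem gives

$$\theta(r)=\max\{z^TCw:w\in W(r)\},$$

$$W(r)=\{w:|w_j|\le1\text{ for all }j,\ \ (r+Cw)^Td^i\ge0\text{ for all }i\},$$

where $\max\emptyset=-\infty$. Choose $w^k\in W(r^k)$. Pass to a subsequence which realizes the lower limit and along which $w^k\to w^0$. Then $w^0\in W(r)$. Let $w^*$ be a maximizer for $r$, fix $0<\tau<1$, and put

$$\tilde w^k=w^k+\tau(w^*-w^0).$$

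We claim that $\tilde w^k\in W(r^k)$ for large $k$. If $w_j^*=w_j^0$, then $\tilde w^k_j=w^k_j$. Otherwise $\tilde w_j^k$ tends to a proper convex combination of two distinct points of the unit ball, which is an interior point. Likewise, the $i$th linear constraint takes the same value at $\tilde w^k$ as at $w^k$ if $(Cw^*-Cw^0)^Td^i=0$. Otherwise its value tends to a proper convex combination of two distinct nonnegative numbers, which is positive. This proves the claim.

Consequently $\liminf\theta(r^k)\ge(1-\tau)z^TCw^0+\tau\theta(r)$. Let $\tau\to1$. ∎

We next treat affine $f$. The removal of one square root at a time parallels the relaxation of Lorentz cones in [13].

**LEMMA 4.** *Let $P\subset\mathbb R^n_+$ be a nonempty polyhedron, and let $\psi=\ell+N$ with $\ell$ affine. Suppose that $\mu=\inf_P\psi$ is finite and not attained. Then there are a recession direction $d$ of $P$ and a constant $c$ such that, for each $\varepsilon\in(0,1]$, some $x\in P$ satisfies*

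$$\psi(x)\le\mu+\varepsilon,\qquad |x|\le c\,\varepsilon^{1-2^p},$$

*and $\psi(x+td)$ is strictly decreasing for $t\ge0$.*

**PROOF.** Use induction on $p+\dim P$, allowing $p=0$. The assertion is vacuous when $\dim P=0$.

A minimizing sequence $x^k$ has $|x^k|\to\infty$. Let $d$ be a cluster point of $x^k/|x^k|$. It is a nonzero, nonnegative recession direction of $P$. Since $\psi(x^k)/|x^k|\to0$, we have $\nabla\ell^Td+N(d)=0$, and so

$$\psi(x+td)=\ell(x)+N(x+td)-tN(d).$$

**Case 1:** $C_jd=0$ for all $j$. Then $\psi$ is constant on lines parallel to $d$. Moving in the direction $-d$ takes any point of $P$ to a proper face. Thus some proper face has infimum $\mu$, and the induction hypothesis applies to it.

**Case 2:** $C_jd\ne0$ for some $j$, and $P\subset M_d$. On $P$, the term $|C_jx|$ is the absolute value of a linear function. Divide $P$ according to the sign of that function. One of the parts has infimum $\mu$, and the induction hypothesis applies there with $p-1$ square roots.

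**Case 3:** $P\not\subset M_d$. The function $\psi_d=\ell+N_d$ has at most $p-1$ square roots. Since $\psi_d\le\psi$ and $\psi(x+td)\to\psi_d(x)$, its infimum on $P$ is $\mu$. Either it attains this value or the induction hypothesis applies. In both cases there is $y\in P$ with

$$\psi_d(y)<\mu+\varepsilon/2,\qquad |y|<c\,\varepsilon^{1-2^{p-1}}.$$

As $P\setminus M_d$ is dense in $P$, we may take $y\notin M_d$. By (2.2), the point $x=y+td$ satisfies $\psi(x)\le\mu+\varepsilon$ for $t=c'(1+|y|^2)/\varepsilon$, with a suitable constant $c'$. Then $|x|=O(\varepsilon^{1-2^p})$. Finally $x\notin M_d$, which gives the strict decrease. ∎

**THEOREM 1.** *Assume Conditions 2 and 3.*

**(a)** *The infimum $v$ is finite if and only if (2.5) holds.*

**(b)** *Suppose that $v$ is finite and not attained. Then there are $d\in Z$ and a constant $c$ such that, for every $\varepsilon\in(0,1]$, there is an escape pair $(x_\varepsilon,d)$ with*

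$$F(x_\varepsilon)\le v+\varepsilon,\qquad|x_\varepsilon|\le c\,\varepsilon^{1-2^p}.\tag{3.1}$$

**(c)** *Problem (P) has an optimal solution if and only if (2.5) holds and some $x^0\in X$ satisfies*

$$F(x^0)\le F(x)\quad\text{for all }x\in Y.\tag{3.2}$$

*In that case (CP) also has a solution, provided Condition 1 holds.*

**PROOF.** We have seen that (2.5) is necessary for $v>-\infty$, so assume it. If $S$ is empty, then $\bar x$ is optimal and the assertions are immediate. Suppose that $S\ne\emptyset$.

For $x\in S$ put $b=Gx-g(x)$. Lemma 2(a), applied with zero matrix and zero right side, gives a point $a'\ge0$ in $x+L$ which is bounded independently of $x$. By (2.3), $b=Ga'-g(a')$. Thus $b$ is bounded as $x$ ranges over $S$.

Now apply both parts of Lemma 2, with $Q(y)=\frac12y^THy$, to write

$$x=a+y+d,\qquad a\ge0,\quad y\in D,\quad Q(y)\ge\gamma|y|^2,\quad d\in\textstyle\bigcup_iZ_i\subset Z.\tag{3.3}$$

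Here $a$ is bounded independently of $x$, and $a\in X$ because $g(a)=Ga-b\ge0$. By (2.3), $f(a+y)=f(x)-\nabla f(x)^Td$. Also $N(x)\ge N(d)-N(a+y)$. Hence

$$\begin{aligned}F(x)&\ge f(a+y)+s(x,d)-N(a+y)\\&\ge f(a)+\nabla f(a)^Ty+\gamma|y|^2-N(a)-N(y).\end{aligned}\tag{3.4}$$

Let $r(a)$ be the orthogonal projection of $\nabla f(a)$ onto the span of $D$. It is continuous on $\mathbb R^n_+$, since $\nabla f(a)^Td=f(a+d)-f(a)-Q(d)$ for each $d\in D$. Therefore (3.4) shows that $y$, too, is bounded as $x$ ranges over $S$.

Take $x^k\in S$ with $F(x^k)\to v$. Use (3.3) to write $x^k=z^k+d^k$, where $z^k=a^k+y^k\in X$. After passing to a subsequence, $z^k\to z\in X$ and all the $d^k$ belong to one cone $Z_i$. Form the function $\theta$ of Lemma 3 for this cone and this $z$. By (2.5), the values $\theta(r(z^k))$ and $\theta(r(z))$ are all at least $-N(z)$. Moreover,

$$F(x^k)=f(z^k)+r(z^k)^Td^k+N(z^k+d^k)\ge f(z^k)+\theta(r(z^k))-N(z^k-z).$$

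Lemma 3 yields $v\ge f(z)+\theta(r(z))$. The right side is the infimum of $F$ on $z+Z_i$, which is a subset of $X$. Thus

$$v=\inf\{F(x):x\in z+Z_i\}>-\infty,$$

and (a) is proved.

On the polyhedron $z+Z_i$ the function $f$ is affine. If $v$ is not attained, Lemma 4 gives descending half-lines with a common direction $d\in Z_i$ and with origins satisfying (3.1). These are escape pairs, which proves (b).

An optimal solution clearly satisfies (3.2). Conversely, if there is no optimal solution, then $F(x^0)>v$ for every $x^0\in X$, and (b) gives a point of $Y$ violating (3.2). The assertion about (CP) follows from Lemma 1. ∎

If $Y$ is empty, (3.2) holds at every feasible point. At the other extreme, if $\inf_YF=v$, only an optimal point can satisfy (3.2). For pseudoconvex $F$ the next theorem settles this case as well, by a comparison of two infima.

**THEOREM 2.** *Assume Conditions 1–3, and let $F$ be pseudoconvex on $X$. The following are equivalent:*

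(i) *(CP) has a solution;*

(ii) *(P) has an optimal solution;*

(iii) *(2.5) holds and $\inf_{X\setminus Y}F=\inf_XF$.*

**PROOF.** Lemma 1 gives the equivalence of (i) and (ii). An optimal solution cannot lie in $Y$, so (ii) implies (iii).

Suppose that (iii) holds and (ii) fails. Let $M$ be the linear span of $X\setminus Y$, and add to (P) the linear constraints $x\in M$. The new program has the same finite, unattained infimum $v$. It satisfies Condition 2, with $D\cap M$ in place of $D$. It satisfies Condition 3, with any point of $S\cap M$ in place of $\bar x$. Theorem 1(b) therefore gives $d\in Z$ and points $x_\varepsilon\in (X\cap M)\setminus M_d$ with $F(x_\varepsilon+td)\le v+\varepsilon$ for all $t\ge0$.

Let $x\in X$. Since $F(x)>v$, the closed convex set $\{y\in X:F(y)\le F(x)\}$ contains one of these half-lines. So $d$ is a recession direction of that set, and

$$F(x+td)\le F(x)\qquad(x\in X,\ t\ge0).\tag{3.5}$$

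By (2.4) and (2.5), $s(x,d)=0$ for every $x\in X$. Hence $X\setminus Y\subset M_d$, and so $M\subset M_d$. This contradicts $x_\varepsilon\in M\setminus M_d$. ∎

**COROLLARY 1.** *Assume Condition 1, let $F$ be pseudoconvex on $X$, and let $q(\bar x)\ge0$ for some $\bar x\in X$. Suppose that Condition 2 and (2.5) hold for*

$$L=\{d:\ d_i=0\text{ whenever }q_i(\bar x)>0,\ \ B_jd=0\text{ for }j\in K(\bar x)\}.$$

*Then (CP) and (P) have solutions if*

$$B_j\bar x\notin B_jD\quad\text{for every }j\notin K(\bar x)\text{ with }\operatorname{rank}B_j\ge2.\tag{3.6}$$

**PROOF.** For $x\in S$, pseudoconvexity and (2.1) give

$$q(\bar x)^Tx+\sum_{j\in K(\bar x)}|C_jx|<q(\bar x)^T\bar x.$$

Since $x\ge0$, this bounds on $S$ all the linear functions defining $L$. So Condition 3 holds.

Suppose that (P) has no optimal solution, and take $(x_\varepsilon,d)$ from Theorem 1(b). As in the preceding proof, (3.5) holds. The function $F(\bar x+td)$ is convex in $t$, by (2.4), and $F'(\bar x;d)=0$ because $d\in L$. By (3.5) it is constant. Each convex term $|C_j(\bar x+td)|$ is therefore affine for $t\ge0$, and equals $|C_j\bar x|+t|C_jd|$.

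Choose $j$ with $C_jx_\varepsilon$ and $C_jd$ linearly independent. Then $\operatorname{rank}B_j\ge2$, and $j\notin K(\bar x)$ because $d\in L$. Equality in the triangle inequality makes $C_j\bar x$ a positive multiple of $C_jd$, contrary to (3.6). Thus (P) is solvable, and Lemma 1 applies. ∎

When $q(\bar x)>0$ we have $L=D=\{0\}$, so Condition 2, (2.5) and (3.6) hold automatically. This is Theorem 1 of [6]. In general, (3.6) can be checked by at most $p$ linear programs. If $f$ is convex, hypothesis (2.5) may be omitted, since then $F\ge F(\bar x)-q(\bar x)^T\bar x$ on $X$.

The argument in [6] works with the truncations $X(\alpha)$. Their error can now be estimated whether or not (P) is solvable.

**COROLLARY 2.** *Under Conditions 2 and 3 and (2.5),*

$$\min_{X(\alpha)}F-v=O\big(\alpha^{-1/(2^p-1)}\big)\qquad(\alpha\to\infty).$$

*If Condition 1 also holds, then for every $\xi\in(0,1]$ problem (CP), with $\chi+\xi e$ in place of $\chi$, has a solution satisfying*

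$$F(x)-v+|\chi^Tx|\le c\,\xi^{1/2^p}.$$

**PROOF.** Feasible points satisfying (3.1) exist whether or not $v$ is attained. This gives the first assertion. The function $F+\xi e^Tx$ has compact level sets in $X$. Taking $\varepsilon=\xi^{1/2^p}$ in (3.1) shows that its minimum is at most $v+c\varepsilon$. Apply Lemma 1 at a minimizer, and note that $\chi^Tx=-\xi e^Tx$. ∎

For a large class of polynomials, $L$ can be read off from $f$, and Condition 3 need not be assumed.

**THEOREM 3.** *Let $f$ be a polynomial such that $h(x)=f(x)+\rho|x|^2$ is convex on $\mathbb R^n_+$ for some $\rho$. Let $L$ be the span of*

$$U=\{d\ge0: f(td)\text{ has degree at most two in }t\}.$$

*Let $g$ be concave on $\mathbb R^n_+$ and satisfy the second identity of (2.3), as every affine $g$ does. Then Condition 2 holds, and (2.5) implies Condition 3. Consequently Theorems 1 and 2 and Corollary 2 hold for these data without Condition 3.*

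**PROOF.** For $x,d\ge0$ and $t\ge0$, convexity gives

$$h(x)+t\nabla h(x)^Td\le h(x+td)\le\tfrac12h(2x)+\tfrac12h(2td).$$

If $d\in U$, then $h(x+td)$ has degree at most two in $t$, and its coefficient of $t^2$ is bounded independently of $x\ge0$. That coefficient is a polynomial in $x$, so it is constant.

The bound $h(td+td')\le\frac12h(2td)+\frac12h(2td')$, together with the affine lower bound, shows that $U$ is a convex cone. By polarization, $d^T\nabla^2f(x)d'$ is independent of $x$ for $d,d'\in L$. Thus Condition 2 holds with $H=\nabla^2f(0)$. We may take $G$ to be the Jacobian of $g$ at $0$, since this agrees with the given matrix on $U$, and hence on $L$.

For $y\in D$, the function

$$x\mapsto\nabla h(x)^Ty=\lim_{t\to\infty}t^{-1}\big[h(x+ty)-\tfrac12t^2y^T\nabla^2h(0)y\big]$$

is convex on $\mathbb R^n_+$. So is $\nabla f(x)^Ty$, and therefore

$$\nabla f(a)^Ty\ge\nabla f(0)^Ty+a^THy\ge-c(1+|a|)|y|\qquad(a\ge0).\tag{3.7}$$

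Assume (2.5). By concavity, every $x\in X$ satisfies $Gx\ge-g(0)$. Lemma 2, with $b=-g(0)$, gives a decomposition (3.3) in which

$$\operatorname{dist}(a,L)=\operatorname{dist}(x,L),\qquad |a|\le c(1+\operatorname{dist}(x,L)).$$

The point $a$ need not be feasible, but (3.4) did not use its feasibility. Insert (3.7) in (3.4) and minimize over $|y|$ to obtain

$$F(x)\ge f(a)-c(1+|a|^2).$$

Suppose that $x^k\in X$, that $F(x^k)$ is bounded above, and that $\operatorname{dist}(x^k,L)\to\infty$. Then $|a^k|\to\infty$ and $h(a^k)\le c|a^k|^2$. Along a subsequence, $a^k/|a^k|\to\bar a$, where $\bar a\ge0$ and $\bar a\notin L$.

By convexity, the polynomials $t\mapsto h(ta^k)/|a^k|^2$ are uniformly bounded on $[0,1]$. Their degrees are bounded, so their coefficients are bounded too. These coefficients are $|a^k|^{i-2}h_i(a^k/|a^k|)$, where $h_i$ is the homogeneous part of $h$ of degree $i$. Hence $h_i(\bar a)=0$ for $i\ge3$, which gives the contradiction $\bar a\in U$. This proves Condition 3.

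If (2.5) fails, then $v=-\infty$, and the results named in the theorem hold trivially. ∎

Theorem 3 covers every sum of a convex polynomial and an arbitrary quadratic. It also covers polynomials such as $x_1x_2^2+x_2^4$, which are not of that form.

For general cubics we prove a test involving all feasible half-lines. We do not claim the finer test (3.2) in this case. The induction on faces is the usual one for cubic programs [1, 10], and a projection similar to that in Step 1 occurs in [12, Lemma 4.2].

**THEOREM 4.** *Let $f$ be a polynomial of degree at most three, and let $g$ be affine. Then $F$ attains its infimum on every nonempty polyhedron contained in $X$ if and only if $X$ contains no descending half-line. In that case (P) and (CP) have solutions.*

**PROOF.** A descending half-line is itself a polyhedron on which the infimum is not attained. Condition 1 holds, so the last assertion follows from Lemma 1.

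Suppose that there is no descending half-line. Let $P\subset X$ be a nonempty polyhedron of least dimension on which $F$ has no minimum. On the union of the proper faces of $P$, the function $F$ has a minimum $\beta>\inf_PF$.

Among the minimizers of $F$ on $P\cap X(k)$, choose $x^k$ with $e^Tx^k$ least. Then $|x^k|\to\infty$. For large $k$ we have $F(x^k)<\beta$, so $x^k$ is in the relative interior of $P$. Passing to a subsequence, let $x^k/|x^k|\to d$, a recession direction of $P$. Since $e^Td>0$, the choice of $x^k$ gives

$$F(x^k-td)>F(x^k)\quad\text{for all small }t>0.\tag{3.8}$$

Write $s(x)=s(x,d)$. For $j\notin K(d)$, let $\phi_{jk}$ be the angle between $C_jx^k$ and $C_jd$, which tends to zero. By (3.8), $F'(x^k;-d)\ge0$. Using $1-\cos\phi\le\sin^2\phi$ for acute angles, we get

$$s(x^k)\le\sum_{j\notin K(d)}|C_jd|(1-\cos\phi_{jk})\le c\,\frac{\operatorname{dist}(x^k,M_d)^2}{|x^k|^2}.\tag{3.9}$$

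The right side tends to zero, because $d\in M_d$.

On any half-line in $P$, the function $F$ is a polynomial in $t$ plus the nonincreasing function $\nu$. As no half-line is descending, that polynomial is constant or has a positive leading coefficient. Write the cubic part of $f$ as $T(x,x,x)$, with $T$ symmetric and trilinear. Then $T(y,y,y)\ge0$ for every recession direction $y$ of $P$. Since $F(x^k)$ is bounded above, $T(d,d,d)=0$. Thus

$$F(x+td)=f(x)+t\,s(x)+t^2\sigma(x)+\nu(t),$$

where $\sigma(x)=3T(d,d,x)+\text{constant}$, and $\sigma\ge0$ on $P$.

**Step 1: $\sigma$ is constant on $P$.** Otherwise its minimizers form a proper face. Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. It gives points $y^k$ in this face with

$$|x^k-y^k|\le c\,\delta_k,\qquad\delta_k=\sigma(x^k)-\min_P\sigma=o(|x^k|).$$

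Uniformly on the segment joining $y^k$ to $x^k$, we have $\nabla f=|x^k|^2(\nabla\sigma+o(1))$. Since $N$ is Lipschitz,

$$F(x^k)-F(y^k)=|x^k|^2\delta_k(1+o(1))\ge0$$

for large $k$. This contradicts $F(x^k)<\beta$.

**Step 2: $\sigma=0$ on $P$.** By Step 1, $T(d,d,y)=0$ for every recession direction $y$. Hence

$$0\le T(y+td,y+td,y+td)=T(y,y,y)+3t\,T(d,y,y)\qquad(t\ge0),$$

so $T(d,y,y)\ge0$. The quadratic part of $s$ is $3T(d,x,x)$, and $P$ is a polytope plus its recession cone. It follows that $s(x)\ge-c(1+|x|)$ on $P$.

Fix $0<\eta<1$ and put $y^k=x^k-(1-\eta)|x^k|d$, so that $y^k/|x^k|\to\eta d$. Each defining inequality of $P$ is either unaffected by motion along $d$ or has slack tending to infinity at $y^k$. Thus $y^k\in P$ for large $k$. From $s(y^k+td)=s(y^k)+2t\sigma$ we obtain

$$\liminf s(x^k)/|x^k|\ge2(1-\eta)\sigma-c\eta.$$

By (3.9) the left side is at most zero. Letting $\eta\to0$ gives $\sigma=0$.

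**Step 3: conclusion.** Since no half-line is descending, we now have $s\ge0$ on $P$, and every zero of $s$ in $P$ lies in $M_d$.

Let $\hat P$ be the closed cone generated by $P\times\{1\}$, which is polyhedral. Let $Q$ be the quadratic form with $Q(x,1)=s(x)$. It is nonnegative on $\hat P$. For $x\in P$, Lemma 2(b) gives

$$(x,1)=y+(z,\tau),\qquad(z,\tau)\in\hat P,\qquad Q(z,\tau)=0,\qquad\gamma|y|^2\le s(x).$$

If $s(x)<\gamma$, then $\tau>0$, and $z/\tau$ is a zero of $s$ in $P$. Hence $z\in M_d$ and

$$\operatorname{dist}(x,M_d)^2\le s(x)/\gamma.$$

Together with (3.9), this forces $s(x^k)=0$ and $x^k\in M_d$ for large $k$. Then all the angles $\phi_{jk}$ vanish, and $F(x^k-td)=F(x^k)$ for small $t>0$. This contradicts (3.8). ∎

**REMARK.** If every $B_j$ has rank at most one, then $Y$ is empty, and Theorem 1 says that a finite infimum is attained. With all $B_j=0$ and $L=\mathbb R^n$, it reduces to the theorems of Frank and Wolfe [8] and Eaves [7]. For other subspaces, the closest differentiable results are Kummer's theorem on quadratic functions over a compact set plus a polyhedral cone [11, 16], and Lemmas 3.1 and 3.2 of Lee, Li and Pham [12]. Attainment for a quadratic plus a convex polynomial on a polyhedron is proved in [12]. The subspace of quadratic growth and the coefficient argument in Theorem 3 also appear there, for polynomials convex on the whole space. With all $B_j=0$, Theorem 4 gives the theorem of Andronov, Belousov and Shironin [1, 10]. None of these results admits the square-root terms.

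Abstract existence criteria, whose hypotheses concern all unbounded sequences in level sets, are given in [2, 5]. Perold [21] studies functions which either attain their infimum or are unbounded below on a half-line, an alternative that fails for (P). Parida, Sen and Kumar [20] solve a linear complementarity problem with a subgradient term under conditions on its matrix. Unattained values of convex conic programs are analysed in [13] and by Nguyen [19], who finds the order $\varepsilon^{-1}$ for a linear objective with one ellipsoidal square root. The doubling of exponents in (3.1) resembles that in Sturm's error bounds [24]. We know of no earlier half-line test, or bound of the form (3.1), for nonconvex programs of type (P).

Example (A) illustrates the test. The others show the limits of the results. In all of them $x\ge0$ is understood.

**Example (A)** Minimize

$$F(x)=x_1(x_3-1)+x_4(1-x_3)^2-2x_3+(x_1^2+x_2^2)^{1/2}$$

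subject to $x_2\ge1$, $x_3\le1$. Take $L=\{d:d_3=0\}$ and $H=0$. Then

$$s(x,d)=(d_1^2+d_2^2)^{1/2}-(1-x_3)d_1+(1-x_3)^2d_4\ge0,$$

and $Y=\{x\in X:x_3=0\}$. On $Y$ we have $F>0$, whereas $F(1,1,1,0)<0$. By Theorem 1, (P) and (CP) are solvable. In fact the minimum is taken on the half-line $(0,1,1,t)$. Here $F$ is not pseudoconvex, and it has no minimum on the face $x_3=0$.

**Example (B)** Minimize $(x_1^2+x_2^2)^{1/2}-x_1+x_3$ subject to $x_2+x_3\ge1$.

At $\bar x=(1,0,1)$ we have $q(\bar x)=(0,0,1)$. All hypotheses of Corollary 1 hold except (3.6), and the infimum $0$ is not attained.

**Example (C)** In the variables $x_0,\dots,x_p$, minimize

$$F(x)=\sum_{j=1}^p\big[(x_{j-1}^2+x_j^2)^{1/2}-x_j\big]\quad\text{subject to }x_0\ge1.$$

Here $v=0$. If $F(x)\le\varepsilon\le\frac14$, then $x_{j-1}^2\le2\varepsilon x_j+\varepsilon^2$ for each $j$. By induction $x_j\ge x_{j-1}^2/(4\varepsilon)\ge1$, so $x_p\ge(4\varepsilon)^{1-2^p}$. Thus the exponents in (3.1) and in the truncation estimate are best possible for every $p$.

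**Example (D)** Each of the following programs has an unattained infimum $0$ and no descending half-line.

(i) Minimize $(x_1x_2-1)^2+x_2^2$ subject to $x_2\le1$. With $L$ the $x_1$-axis, Conditions 2 and 3 fail only in that $H$ depends on $x_2$.

(ii) Minimize $x_2$ subject to $x_2\ge\exp(-x_1)$, as in [6, Example (F)]. With the same $L$, only the identity for $g$ in (2.3) fails.

(iii) Minimize $(x_1^2+x_2^2)^{1/2}-x_1$ subject to $x_2\ge1$, $x_3\ge x_1^2$. Every feasible half-line has $d_1=0$. With $L=\{d:d_1=0\}$, only Condition 3 fails. Thus a single convex quadratic constraint, which is admissible in [4, 12, 14], can defeat the test.

**Example (E)** The sum of square roots in (P) cannot be replaced by their maximum. Minimize

$$F=\max\{(x_1^2+x_2^2)^{1/2},\,|x_1+x_3|\}-(1-x_4^2)x_1-x_4x_2+x_4^2$$

subject to $x_3=1$, $x_4\le\frac12$. Conditions 2 and 3 hold with $L=\{d:d_4=0\}$.

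Put $y=x_4$. Averaging the two entries of the maximum with weights $(1+y^2)/2$ and $(1-y^2)/2$, and using the Schwarz inequality, gives $F\ge(1+y^2)/2$. For $y>0$, equality holds at $x_2=1/y$, $x_1=(x_2^2-1)/2$. For $y=0$ we have $F\ge1$. So the infimum $\frac12$ is not attained.

However, $y$ is constant on every feasible half-line. If $y>0$, then $(1-y^2)^2+y^2<1$, and $F\to\infty$ along the half-line. If $y=0$, then $F$ tends to infinity or is eventually constant. Thus no half-line is descending.

**Example (F)** Minimize

$$(x_1^2+x_2^2)^{1/2}-x_1\cos x_3-x_2\sin x_3+x_3$$

subject to $x_2\ge1$, $x_3\le1$. Conditions 1–3 and (2.5) hold with $L=\{d:d_3=0\}$. The points $(\cot t,1,t)$, $0<t\le1$, lie outside $Y$ and have value $t$, but the infimum $0$ is not attained. So pseudoconvexity cannot be omitted from Theorem 2.
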